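# Adaptive Inventory Routing under Budgeted Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

We study an inventory routing problem in which each period's route may depend on all demand observed so far. One uncapacitated vehicle serves retailers in an arbitrary symmetric metric. Its travel budget per period is at least three times the distance to the farthest retailer. The data are stationary, and in each period demand exceeds its nominal level by amounts limited by a budget of uncertainty. We determine, up to a universal constant factor, the storage needed to rule out stockouts over an infinite horizon. It is the sum of the storage needed in the hardest deterministic instance and a term given by a version of Talagrand's chaining functional $\gamma_1$. For identical retailers and any finite or infinite horizon, we obtain an explicit formula and a polynomial-time policy within a constant factor of the best adaptive policy. For general retailers and an infinite horizon, we reduce the problem to deterministic periodic replenishment with a constant-factor loss. As a special case, the minimum backlog game on a connected undirected graph has value $\Theta(\gamma_1)$. The constants are large and have not been optimized.

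*Key words:* inventory routing, multistage robust optimization, adaptive routing, generic chaining, cup games

## 1. Introduction

Under vendor-managed inventory, a supplier observes its retailers' stocks and decides whom to visit, by which route, and with how much product. The resulting inventory routing problem (IRP) trades transportation against storage. When demand is uncertain, the supplier can protect a retailer either by keeping more stock there or by sending the vehicle when the stock runs low.

Dynamic programming models use both forms of protection, but they require a known distribution and are solved by approximating the value function (Adelman 2004, Kleywegt et al. 2004). Robust and distributionally robust models require less information, but they usually fix the routes in advance (Solyalı et al. 2012, Bertsimas et al. 2016, Jia et al. 2026). Our starting point is the model of Cui et al. (2023), in which every period has a transportation budget and every retailer has an inventory window. Their delivery quantities adapt to demand, while their routes do not. They suggest that adapting the routes would add little, and they leave adaptive visits for future research because binary decision rules (e.g., Bertsimas and Georghiou 2018) are computationally demanding.

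This leaves two questions. What can fully adaptive routes achieve on a given network? Can a nearly optimal adaptive policy be computed, although it makes combinatorial decisions over arbitrarily many stages? We address both for the budget of uncertainty of Bertsimas and Sim (2004), with windows that must hold on every demand path.

The closest earlier results concern cup games, in which an adversary fills cups and a player empties them. Without travel, the optimal backlog is logarithmic in the number $N$ of cups (Dietz and Sleator 1987; see Bender et al. 2019 for several processors). Bender et al. (2015) studied the *minimum backlog problem*, in which the player travels and the adversary pours at unit total rate. For diameter $D$, they proved an upper bound $O(D\log N)$ and a lower bound $\Omega(s\log k)$ whenever $k$ cups are pairwise $s$ apart. In the Euclidean plane the value is $\Theta(D)$, which Polishchuk and Suomela (2008) proved by running tours on many time scales. To our knowledge, neither a characterization nor a constant-factor approximation was known for general graphs, even in this special case of our problem.

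Two other lines of work are related. For deterministic stationary demand, Bosman et al. (2022) approximated the smallest per-period budget within a constant factor on trees and within $O(\log N)$ in general. In robust network design, Khandekar et al. (2013) obtained a constant factor for a two-stage Steiner tree problem. The multistage guarantee of Gupta et al. (2013), for a model in which scenarios shrink and prices rise, is not constant.

The paper makes the following contributions, under the assumptions of Section 2.1.

- We characterize the adaptive optimum up to a universal constant, for arbitrary retailers and an infinite horizon (Theorem 1). Beyond the hardest deterministic instance, the only obstacle is a chaining functional of the kind Talagrand (1987, 2021) developed for suprema of stochastic processes.

- For identical retailers and every horizon, we give explicit formulas for adaptive and for fixed routes, together with a polynomial-time constant-factor policy (Theorem 2). The formulas determine the order of the benefit of adaptive routes on every network. This benefit can be a factor of order $\sqrt N$ in the plane.

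- We determine the value of the minimum backlog game on every connected undirected graph up to a constant factor (Corollary 1).

- For arbitrary retailers and an infinite horizon, we turn an $\alpha$-approximate scheduler for the deterministic problem into an $O(\alpha)$-approximate adaptive policy (Theorem 3).

Section 2 presents the model and the characterization. Section 3 develops the lower bound, Section 4 constructs the policy, and Section 5 concludes. The proofs are collected in the Appendix.

**Notations:** We write $[N]=\{1,\dots,N\}$, and logarithms have base 2. The relation $f\asymp g$ means that $f/g$ lies between two positive universal constants. Constants in $O(\cdot)$ are also universal. For a set or route $A$, $c(n,A)$ is the distance from $n$ to the nearest node of $A$.

## 2. Model

### 2.1. Problem statement

There is a supplier at node 0 and a set $[N]$ of retailers. Travel costs $c$ are symmetric, satisfy the triangle inequality, and are positive between distinct retailers. A *route* is a closed walk through node 0, possibly trivial. Let $L(S)$ be the length of a shortest route visiting $S$, and define
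$$L_k(Y)=\max\{L(S):S\subseteq Y,\ |S|\le k\},\qquad L_k=L_k([N]).$$
The function $L$ is subadditive. Doubling a minimum spanning tree gives, in polynomial time, a route through $S$ of length at most $2L(S)$. We call it the *tree route* of $S$.

In each of $T\le\infty$ periods, one uncapacitated vehicle follows a route of length at most $B>0$. Let $R=\max_n c(0,n)$. Reaching every retailer requires $B\ge 2R$, and we assume some slack throughout.

**Assumption 1** *The transportation budget satisfies $B\ge 3R$.*

The demand of retailer $n$ in period $t$ is
$$d_n^t=\mu_n+\delta_nz_n^t,\qquad \boldsymbol z^t\in\Big\{\boldsymbol z\in[0,1]^N:\sum_n z_n\le\Gamma\Big\},\tag{1}$$
where $\mu_n\ge0$, $\delta_n>0$, and $\Gamma\in[N]$. A *policy* chooses the route and deliveries of period $t$ as an arbitrary function of the demand in earlier periods. The demand of period $t$ occurs after these deliveries.

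Retailer $n$ can hold $U_n$ units and starts full. Since the vehicle is uncapacitated, it is optimal to fill every visited retailer. Let $y_n^t\in\{0,1\}$ indicate a visit. The *deficit*, which is $U_n$ minus the ending inventory, then satisfies
$$w_n^t=(1-y_n^t)w_n^{t-1}+d_n^t,\qquad w_n^0=0.$$

**Definition 1** *A policy sustains the levels $\boldsymbol U>\boldsymbol 0$ if $w_n^t\le U_n$ for all retailers, periods, and demand paths. For $T=\infty$, let*
$$\kappa^*=\inf\{\kappa:\text{some policy sustains }\kappa\boldsymbol U\}.$$

A window $[\underline\tau_n,\overline\tau_n]$ for the ending inventory corresponds to $U_n=\overline\tau_n-\underline\tau_n+\mu_n$. If the ambiguity set contains all distributions on the paths (1), the utility-based Service Violation Index of Cui et al. (2023) is zero when the windows hold on every path, and is infinite otherwise. Thus $\kappa^*$ measures the storage needed for a zero index when routes adapt.

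We call a policy *polynomial-time* if its preprocessing, and its choice of each route, take a number of arithmetic operations polynomial in the input size.

### 2.2. The chaining functional

One obstacle to sustaining $\boldsymbol U$ is deterministic. For $|S|\le\Gamma$, define $\kappa(S)$ like $\kappa^*$, but for the single path in which $\boldsymbol z^t$ is the indicator vector of $S$ in every period. Let
$$\kappa_{\rm det}=\max_{|S|\le\Gamma}\kappa(S).$$

A *schedule* is a fixed infinite sequence of routes. With constant demand $d_n>0$, sustaining $U_n\ge d_n$ amounts to visiting $n$ in every $\lfloor U_n/d_n\rfloor$ consecutive periods from period 2 onward. After the first period is dropped, this is the problem of replenishment with fixed *turnover times* of Bosman et al. (2022).

A second obstacle arises because demand can move away from the retailers that have just been served. It is measured by the following quantity.

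**Definition 2** *For nonempty $Y\subseteq[N]$ and $1\le J\le\infty$, let*
$$\gamma_\Gamma^J(Y)=\min_{(A_j)}\ \max_{n\in Y}\ \sum_{0\le j<J}c(n,A_j),$$
*where the minimum is over nonempty sets $A_j\subseteq Y$ with $|A_j|\le\Gamma2^j$. We omit $J$ when $J=\infty$, and we omit $Y$ when $Y=[N]$.*

For $\Gamma=1$, grouping the indices $j$ into dyadic blocks shows that this is Talagrand's functional $\gamma_1$ up to a constant factor. A larger $\Gamma$ removes the first $\log\Gamma$ terms. Related truncations appear in moment bounds for stochastic processes (Dirksen 2015).

The ratio $U_n/\delta_n$ measures how long retailer $n$ can absorb its largest deviation. Let $Y_n=\{m:U_m/\delta_m\le U_n/\delta_n\}$, and define
$$\kappa_{\rm ch}=\max_{n\in[N]}\ \frac{\delta_n}{U_n}\cdot\frac{\Gamma\,\gamma_\Gamma(Y_n)}{B}.$$

**Theorem 1** *Under Assumption 1, for $T=\infty$ and all $c,\boldsymbol\mu,\boldsymbol\delta,\boldsymbol U,\Gamma$,*
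$$\kappa^*\asymp\kappa_{\rm det}+\kappa_{\rm ch}.$$

Neither term on the right involves adaptive decisions. The first concerns known constant demand, and the second is geometric.

### 2.3. Identical retailers and the value of adaptive routes

Suppose that $\mu_n=\mu$ and $\delta_n=\delta$ for all $n$, while the locations remain arbitrary. Let $U^*_T$ be the infimum of the common levels that can be sustained for $T$ periods. Let $U_T^{\rm fix}$ be the corresponding value when the routes are fixed in advance and only the quantities adapt.

**Theorem 2** *Suppose that Assumption 1 holds, the retailers are identical, and $1\le T\le\infty$. Put $\ell_k=1+L_k/B$ and $J=\lceil\log(1+T/\ell_\Gamma)\rceil$. Then*
$$U_T^*\asymp\mu\min\{T,\ell_N\}+\delta\min\Big\{T,\ \ell_\Gamma+\frac{\Gamma\gamma_\Gamma^J}{B}\Big\},\qquad U_T^{\rm fix}\asymp(\mu+\delta)\min\{T,\ell_N\}.$$
*Moreover, a polynomial-time policy sustains the level $O(U_T^*)$.*

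In the following examples, $T=\infty$ and $B=3R$.

**Example 1 (Planar grid)** *Let the retailers form a regular grid in the unit square, with the supplier at a corner. Then $\ell_k\asymp\sqrt k$. Suitably chosen $k$ retailers cover the others within distance $O(k^{-1/2})$, so $\Gamma\gamma_\Gamma=O(\sqrt\Gamma)$. Hence*
$$U^*_\infty\asymp\mu\sqrt N+\delta\sqrt\Gamma,\qquad U^{\rm fix}_\infty\asymp(\mu+\delta)\sqrt N.$$

**Example 2 (Equal distances)** *If all distances equal one, then $\gamma_\Gamma$ lies between $\lfloor\log(N/\Gamma)\rfloor$ and $\lceil\log(N/\Gamma)\rceil$. Hence*
$$U^*_\infty\asymp\mu N+\delta\Gamma\log(2N/\Gamma),\qquad U^{\rm fix}_\infty\asymp(\mu+\delta)N.$$

Fixed routes lose only a constant factor when $\delta=O(\mu)$. They can lose a polynomial factor when deviations are large and affect few retailers at a time.

In the discrete minimum backlog game, each vertex of a graph holds an initially empty cup. In every round the adversary distributes one unit of water, and the player then crosses an edge and empties the cup reached. The value is the infimum of the bounds that the player can maintain on all cups forever.

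**Corollary 1** *On a connected undirected graph with at least two vertices, the value of the minimum backlog game is $\asymp\gamma_1$ of the shortest-path metric. A polynomial-time strategy attains this order.*

## 3. Adversarial demand and separated forests

From now on we scale distances so that $B=1$. All distances are then at most $2/3$. The *surge system* is the case $\mu_n=0$, $\delta_n=1$. It tracks the part of each deficit caused by deviations, in units of $\delta_n$.

The lower bound uses forests modeled on the separated trees of Talagrand (2021).

**Definition 3** *A separated forest in $Y$ is a finite collection of finite rooted trees in which every node has zero or two children. Each node $v$ has a nonempty set $X_v\subseteq Y$, contained in its parent's set, and a radius $r_v\ge0$. Distinct nodes $v,v'$ of equal depth, in the same tree or in different trees, satisfy*
$$c(n,n')>r_v+r_{v'}\qquad\forall n\in X_v,\ n'\in X_{v'}.$$
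*Roots have depth zero. The value of the forest is $\sum_v2^{-\operatorname{depth}(v)}r_v$.*

**Proposition 1** *Let $u\ge1$, and let $h\ge0$ be an integer with $|Y|\le\Gamma2^h$ and $T\ge2\cdot4^hu$. Suppose that a policy for the surge system keeps all deficits in $Y$ at most $u$. Then:*

*(a) $L_\Gamma(Y)\le u$;*

*(b) every separated forest in $Y$ with $\Gamma$ trees and radii at most $\min\{1,2u/\Gamma\}$ has value at most $21u$.*

To prove (b), we direct demand from the leaves toward the roots, always choosing the most depleted retailer in each set. When that retailer is refilled, the deficits built up elsewhere in the set remain available. This allows the losses from different distance scales to add up.

We next turn the absence of valuable forests into sets $A_j$. Step 2 below follows Talagrand's greedy partitioning, in the recursive style of Ding et al. (2012); see also Borst et al. (2021). The weights in Step 3 are designed to retain the exact dependence on $\Gamma$.

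**Algorithm 1: Construction of a chain**

Input: a nonempty set $Y$ and a number $u\ge1$.

1. Put $\lambda=2u/\Gamma$ and $s_k=\lambda4^{-k}$. Take the least $K\ge3$ such that $s_K$ is below all distances between distinct points of $Y$. Set $g_K=g_{K-1}=g_{K-2}=0$ on $Y$.

2. For $k=K,\dots,0$, scan $Y$ in nonincreasing order of $g_k$. Keep a point if it is farther than $s_k$ from all points already kept in this scan, and call the resulting set $V_k$. If $k\ge3$, define for $n\in Y$
$$\nu_k(n)=|\{m\in V_k:c(n,m)\le12s_k,\ g_k(m)\ge g_k(n)\}|,$$
$$g_{k-3}(n)=\max\Big\{g_{k-2}(n),\ g_k(n)+\frac{s_k}{4}\lfloor\log\nu_k(n)\rfloor\Big\}.\tag{2}$$

3. Set $\omega_0=1$ on $V_0$. For $k=1,\dots,K$ and $m\in V_k$, set
$$\omega_k(m)=4^{-k}\Big(\mathbf 1\{g_k(m)>11\lambda\}+\frac{\Gamma}{|V_k|}\Big)+\frac14\sum_{\substack{m'\in V_{k-1}\\c(m,m')\le8s_k}}\frac{\omega_{k-1}(m')}{i(i+1)}.\tag{3}$$
Here $i\ge1$ is the rank of $m$, in scanning order, among the points of $V_k$ within $8s_k$ of $m'$.

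Output: $A_0=A_1=V_0$, and $A_j=\{m:\omega_k(m)\ge2^{2-j}\text{ for some }k\}$ for $j\ge2$. Whenever $\Gamma2^j\ge|Y|$, replace $A_j$ by $Y$.

**Proposition 2** *Algorithm 1 runs in polynomial time. Under the hypotheses of Proposition 1, its output satisfies $|A_j|\le\Gamma2^j$ and*
$$\Gamma\sum_{j\ge0}c(n,A_j)\le3200\,u\qquad\forall n\in Y.$$

## 4. Algorithm

### Trading travel for storage

It is enough to design a policy that uses a constant multiple of the budget. Part (a) below is standard tour splitting (Frederickson et al. 1978).

**Proposition 3** *(a) For $s>0$, the nodes of a route of length $L$ can be covered by $\max\{1,\lceil L/s\rceil\}$ routes of length at most $s+2/3$.*

*(b) Let $k$ be a positive integer. A policy that sustains $\boldsymbol U$ with budget $k$ can be simulated to sustain $6k\boldsymbol U$ with budget 1 over the same horizon.*

### Fixed routes with adaptive detours

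The policy makes detours from two families of precomputed routes.

**Definition 4** *Let $u_n=2^{i_n}$ with integers $i_n\ge0$. A certificate for $\boldsymbol u$ consists of an integer $H\ge\max_ni_n$ with $2^{H+1}\ge\min\{T,\sum_nu_n\}$, together with:*

*(C1) routes $P_1,P_2,\dots$ of length at most 1 such that, for each $n$, every $u_n$ consecutive periods include a period $t$ with $c(n,P_t)\le u_n/\Gamma$;*

*(C2) routes $Q_0,\dots,Q_H$, with $Q_j$ of length at most $2^j$, such that $\Gamma\sum_{j=i_n}^Hc(n,Q_j)\le u_n$ for each $n$.*

Given a certificate, divide the deficit of retailer $n$ into *layers* $H,H-1,\dots,i_n-1$, which fill in that order. Their widths are
$$a_n^{i_n-1}=u_n,\qquad a_n^j=\tfrac12a_n^{j-1}+\Gamma c(n,Q_j)\quad(i_n\le j\le H).\tag{4}$$
When layer $j$ becomes full, the retailer issues a *request* of class $j$ and weight $a_n^j$. The request is *final* if $j=i_n-1$ and *ordinary* otherwise. A *job* consists of some requests, a route visiting their retailers, and a deadline.

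**Algorithm 2: Adaptive routing in the surge system**

In each period $t$, perform the following steps.

1. Select the 33 pending jobs with the earliest deadlines, or all pending jobs if there are fewer. Follow the concatenation of their routes. Delete all outstanding requests of the visited retailers, and discard jobs with no requests left.

2. Observe demand and issue the new requests. Put each ordinary request of class $j$ into pool $j$. Final requests wait for Step 4.

3. For each pool $j$ with total weight $\theta\ge\Gamma2^j$, release all its requests. Extend $Q_j$ by a round trip to each requesting retailer from its nearest node on $Q_j$. Split this route by Proposition 3(a) with $s=3$, and assign each request to one piece that visits its retailer. Each piece with a request becomes a job with deadline $t+2^j$.

4. Release all waiting final requests with $c(n,P_t)\le u_n/\Gamma$, and sort them by nondecreasing $u_n$. Form consecutive groups, closing a group as soon as its sum of $\min\{1,u_n/\Gamma\}$ reaches 1. Each group, including a possible incomplete last group, becomes a job. Its route is $P_t$ extended by round trips to its retailers. Its deadline is $t$ plus the smallest $u_n$ in the group.

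**Proposition 4** *Given a certificate for $\boldsymbol u$, Algorithm 2 sustains $6\boldsymbol u$ in the surge system with budget 165. Its work per period is polynomial in $N$ and $H$, apart from reading the certificate's routes.*

The use of many time scales has a precedent in Polishchuk and Suomela (2008), and Step 1 is the earliest-deadline rule (Horn 1974). Here a tour of class $j$ is released only when accumulated demand can pay for it. For this reason the number of classes does not enter the guarantee.

### Construction of certificates

Let $Y^i=\{n:i_n\le i\}$. Scan the retailers by nondecreasing $u_n$, and call $n$ an *anchor* if it is farther than $2u_n/\Gamma$ from node 0 and from all earlier anchors. This is a version, with unequal radii, of the nets used by Khandekar et al. (2013).

**Proposition 5** *Let $\beta\ge1$ be a power of two. Suppose that we are given:*

*(a) a schedule with budget 1 that visits each anchor $m$ in every $\beta u_m$ consecutive periods;*

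*(b) for each $i\in\{i_1,\dots,i_N\}$, sets $A_j^i$, $j\ge0$, and routes through them of length at most $2^{i+j+1}$, such that $\Gamma\sum_jc(n,A_j^i)\le\beta2^i$ for all $n\in Y^i$.*

*Then these routes yield an explicit certificate for $8\beta\boldsymbol u$.*

Algorithm 1 supplies (b), so only a deterministic scheduling problem remains. For $\alpha\ge1$, an *$\alpha$-scheduler* is a polynomial-time algorithm that receives turnover times for some of the retailers. It either correctly reports that budget 1 is insufficient, or returns a schedule with budget $\alpha$ whose routes can each be computed in polynomial time.

**Theorem 3** *Suppose that Assumption 1 holds, $T=\infty$, and an $\alpha$-scheduler is available for the metric. Then, for all $\boldsymbol\mu,\boldsymbol\delta,\boldsymbol U,\Gamma$, a polynomial-time policy sustains $O(\alpha)\kappa^*\boldsymbol U$ within the original budget.*

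The algorithms of Bosman et al. (2022) provide $\alpha=O(1)$ on tree metrics and $\alpha=O(\log N)$ in general. With these schedulers, the polynomial-time factor for unequal retailers in a general metric is logarithmic, although the characterization in Theorem 1 holds within a constant. The deterministic problem cannot be bypassed, since $\kappa^*=\kappa([N])$ when $\Gamma=N$.

## 5. Conclusions

Under budgeted uncertainty, the storage required by the best adaptive routing policy is determined, up to a constant factor, by deterministic scheduling and a chaining functional. Precomputed routes with detours triggered by inventory thresholds attain this order.

Several questions remain. Our constants are too large for direct use, and smaller ones would be valuable. We have not treated vehicle capacities, nonstationary data, or other uncertainty sets. It is also open whether a similar characterization holds for positive values of the Service Violation Index under moment information.

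## Appendix

Throughout, $B=1$. The proofs of Propositions 1–5 do not use the theorems.

### Proof of Theorem 1.

*Lower bound.* Take a policy that sustains $\kappa\boldsymbol U$. Running it on constant demand paths shows that $\kappa_{\rm det}\le\kappa$.

Fix $n$ and put $u=\kappa U_n/\delta_n\ge1$. The same policy keeps the surge deficits in $Y_n$ at most $u$. Proposition 2 gives $\Gamma\gamma_\Gamma(Y_n)\le3200u$. Hence $\kappa_{\rm ch}\le3200\kappa$.

*Upper bound.* Take any $\kappa>\max\{\kappa_{\rm det},\kappa_{\rm ch}\}$ and rescale $\boldsymbol U$ so that $\kappa=1$. Then $U_n/\delta_n\ge1$. Round this ratio up to a power of two $u_n=2^{i_n}$.

For every $S$ with $|S|\le\Gamma$, the inequality $\kappa(S)<1$ gives a schedule $\Pi_S$ with budget 1. It visits each $n\in S$ in every $u_n$ consecutive periods, and it keeps the deficits caused by nominal demand at most $\boldsymbol U$.

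We claim that there are fewer than $\Gamma$ anchors. Otherwise, let $S$ consist of $\Gamma$ anchors. Give $n\in S$ the radius $u_n/\Gamma$, and give node 0 the radius zero. The distance between two of these nodes exceeds the sum of their radii. A route is therefore at least twice as long as the sum of the radii of the members of $S$ that it visits. During $\Delta=\max_nu_n$ periods, $\Pi_S$ visits $n\in S$ in at least $\Delta/u_n$ periods. Its total length is at least
$$\sum_{n\in S}\frac{\Delta}{u_n}\cdot\frac{2u_n}{\Gamma}=2\Delta,$$
which contradicts the budget. We may thus take $S$ to be the set of all anchors. Then $\Pi_S$ satisfies Proposition 5(a) with $\beta=1$.

Fix $i\in\{i_1,\dots,i_N\}$. For $S'\subseteq Y^i$ with $|S'|\le\Gamma$, the first $2^i$ routes of $\Pi_{S'}$ cover $S'$. Hence $L_\Gamma(Y^i)\le2^i$. Also, $Y^i=Y_m$ for a retailer $m$ with $U_m/\delta_m\le2^i$, so $\kappa_{\rm ch}<1$ gives $\Gamma\gamma_\Gamma(Y^i)\le2^i$. Sets $A_j^i$ attaining $\gamma_\Gamma(Y^i)$ satisfy $L(A_j^i)\le2^{i+j}$ by subadditivity. This verifies Proposition 5(b) with $\beta=1$.

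Propositions 4 and 5 now give a policy with budget 165 whose surge deficits are at most $48u_n\le96U_n/\delta_n$. Run it on the observed vectors $\boldsymbol z^t$, and append the route of $\Pi_S$ in each period. Each component keeps its own record of deficits, and the actual deficit is at most the sum of the two contributions. The combination sustains $97\boldsymbol U$ with budget 166. Proposition 3(b) completes the proof. Q.E.D.

### Proof of Theorem 2.

*Constant demand and fixed routes.* Suppose that all retailers have constant demand $d>0$ and that level $U$ is sustained. Put $p=\lfloor U/d\rfloor\ge1$. If $T>p$, all retailers are visited in periods $2,\dots,p+1$, so $\ell_N\le2p$. In either case, $U\ge d\min\{T,\ell_N\}/2$.

Conversely, split the tree route of $[N]$ with $s=1/3$ and cycle through its at most $6\ell_N$ pieces. This sustains $d\min\{T,6\ell_N\}$.

With fixed routes, any one retailer may face demand $\mu+\delta$ in every period without affecting the visits. This proves the formula for $U_T^{\rm fix}$.

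Let $u_T^*$ be the optimal common level in the surge system. The path $\boldsymbol z^t=\boldsymbol 0$ gives $U_T^*\ge\mu\min\{T,\ell_N\}/2$, and clearly $U_T^*\ge\delta u_T^*$. We can also combine the cyclic schedule with any surge policy, as in the preceding proof. By Proposition 3(b),
$$U_T^*\asymp\mu\min\{T,\ell_N\}+\delta u_T^*.$$
It remains to treat the surge system.

*Upper bound.* Let $u'=2^i\ge1$, and let $J'\ge1$ satisfy $2^{J'}u'\ge T$, with $J'=\infty$ if $T=\infty$. Suppose that sets $A_j$, $j<J'$, have routes of length at most $2^ju'/3$ and satisfy
$$\Gamma\sum_{j<J'}c(n,A_j)\le u'\qquad\forall n\in[N].\tag{5}$$
These data give a certificate for the common level $u'$. For (C1), split the route of $A_0$ into at most $u'$ routes of length at most 1 and cycle through them. For (C2), let $Q_{i+j}$ be the route of $A_j$, and let the earlier $Q$'s be trivial. Take $H=i+J'-1$ if $T<\infty$, and $H=i+\lceil\log N\rceil$ otherwise. Propositions 3 and 4 give a policy that sustains $O(u')$.

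Apply this with $J'=J$, with sets attaining $\gamma_\Gamma^J$, and with $u'$ the least power of two that is at least $6\ell_\Gamma+\Gamma\gamma_\Gamma^J$. The route lengths are admissible because $L(A_j)\le2^jL_\Gamma$. Since also $u_T^*\le T$, the upper bound follows.

*Lower bound.* Suppose that level $u$ is sustained, so that $u\ge1$. If $T<8u$, there is nothing to prove. Otherwise, Proposition 1(a), applied with $h=0$ to each set of at most $\Gamma$ retailers, gives $L_\Gamma\le u$. Put $J_u=\lceil\log(1+T/u)\rceil$. We construct sets with $|A_j|\le\Gamma2^j$ and
$$\Gamma\sum_{j<J_u}c(n,A_j)\le38400u\qquad\forall n\in[N].\tag{6}$$

For $T=\infty$, Proposition 2 does this. For finite $T$, take the largest integer $h$ with $2\cdot4^hu\le T$. Then $h\ge1$ and $J_u\le2h+4\le6h$. Choose a set $Y$ of $\min\{N,\Gamma2^h\}$ retailers by repeatedly adding a retailer farthest from those already chosen. Put $e=\max_nc(n,Y)$. Distinct points of $Y$ are at least $e$ apart.

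Apply Proposition 2 to $Y$. If $e>0$, then $|Y|=\Gamma2^h$, so some point of $Y$ lies outside $A_0\cup\dots\cup A_{h-1}$. Consequently $\Gamma he\le3200u$, which also holds if $e=0$. The triangle inequality gives $\Gamma\sum_{j<h}c(n,A_j)\le6400u$ for all $n\in[N]$. Repeating the list $A_0,\dots,A_{h-1}$ six times proves (6).

For finite $T$ we must still pass from $J_u$ to $J$. Since $\ell_\Gamma\le2u$, we have $J\le J_u+\lceil\log(2u/\ell_\Gamma)\rceil$. Take a maximal set of retailers with pairwise distances greater than $2L_\Gamma/\Gamma$. It has at most $\Gamma$ points, because any $\Gamma+1$ points have a route of length at most $2L_\Gamma$. Using this set for each additional index increases the left side of (6) by at most
$$2\ell_\Gamma\lceil\log(2u/\ell_\Gamma)\rceil\le4u.$$
Hence $\ell_\Gamma+\Gamma\gamma_\Gamma^J=O(u)$.

*Computation.* Try $u=1,2,4,\dots$. If $T<8u$, stop and make no surge deliveries. Otherwise, construct the sets above, and stop if (6) holds and their tree routes have lengths at most $2^{j+1}u$. Every sustainable $u$ causes a stop, so the search ends with $u\le2u_T^*$. Moreover, $u_T^*\le N$, as one can visit the retailers in turn. If the search ends with such sets, they meet the requirements of (5) with $u'=2^{16}u$ and $J'=J_u$. This gives the required polynomial-time policy. Q.E.D.

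### Proof of Corollary 1.

Let $D$ be the diameter. Place a retailer at each vertex and the supplier at the player's starting vertex. Before rescaling, take budget $3D$, $\Gamma=1$, $\mu=0$, and $\delta=1$. Since $L_1\le2D$ and $\gamma_1\ge D/2$, Theorem 2 gives $U_\infty^*\asymp\gamma_1/D$.

Consider a policy that sustains $U$. The player can execute each of its routes in exactly $6D$ rounds, by traversing the route twice and then moving back and forth on an edge. Feed the policy the average pouring in each block of $6D$ rounds. As in the proof of Proposition 3(b), the backlog is at most $12DU$.

Conversely, consider a strategy with backlog $b$. After observing $\boldsymbol z^t$, simulate $D$ rounds in each of which $\boldsymbol z^t$ is poured, adding water arbitrarily to reach one unit. In period $t+1$, follow the simulated walk, joined to the supplier at both ends. This route has length at most $3D$. After its deliveries, each deficit is at most the corresponding simulated cup content divided by $D$. Thus $U_\infty^*\le b/D+1$. Pouring into a cup farthest from the starting vertex shows that $b\ge D/2$. Hence $b\ge DU_\infty^*/3$. Q.E.D.

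### Proof of Proposition 1.

(a) Let $S\subseteq Y$ with $|S|\le\Gamma$, and give each member unit demand in periods $1,\dots,\lfloor u\rfloor+1$. Each member must be visited in one of the periods $2,\dots,\lfloor u\rfloor+1$. Hence $L(S)\le u$.

(b) Suppose that a route meets the sets of two or more nodes of equal depth. Choose one visited point in each set and follow these points around the route. Separation shows that the route is at least twice as long as the sum of the nodes' radii. Since each radius is at most 1, we obtain two facts:

- At any depth, the nodes whose sets are met by a single period's route have total radius at most 1.
- The total radius $\rho_j$ of the nodes at depth $j$ is at most $2^hu$, because $L(Y)\le2^hu$ by (a).

By the second fact, depths greater than $h$ contribute at most $u$ to the value. Delete them. It suffices to prove that $\Psi=\sum_{j=0}^h2^{-j}\rho_j\le20u$.

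We construct a demand path in stages $j=h,h-1,\dots,0$. Stage $j$ lasts
$$t_j=\lceil\max\{u/2,\rho_j/4\}\rceil\le3u/2+\rho_j/4$$
periods. At its start, choose for each node $v$ of depth $j$ a retailer $n_v\in X_v$ of largest deficit. These retailers are distinct. Give $n_v$ demand $\Gamma r_v/(4t_j)$ in each period of the stage, and give all other retailers zero demand.

Each demand is at most 1 because $\Gamma r_v/4\le u/2$. The total in a period is at most $\Gamma$ because $t_j\ge\rho_j/4$. The stages together last at most $(h+1)2^{h+1}u\le2\cdot4^hu\le T$ periods. The path is therefore admissible.

Call $v$ *intact* if $n_v$ is not visited from the start of its stage through the end of stage 0. Define, from the leaves upward,
$$\Phi(v)=\frac{\Gamma r_v}{4}\mathbf 1\{v\text{ is intact}\}+\frac12\sum_{v'\text{ child of }v}\Phi(v').$$
We claim that, from the end of the stage of $v$ through the end of stage 0, the largest deficit in $X_v$ is at least $\Phi(v)$.

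By induction, the largest deficit in $X_v$ is at least the second term of $\Phi(v)$ from the start of the stage of $v$ onward, since a maximum is at least an average. This proves the claim if $v$ is not intact. If $v$ is intact, then $n_v$ starts the stage with at least that deficit, receives demand $\Gamma r_v/4$, and is not refilled. The claim follows.

Summing over the $\Gamma$ roots gives
$$\Gamma u\ge\frac\Gamma4\sum_{v\text{ intact}}2^{-\operatorname{depth}(v)}r_v.\tag{7}$$

A node of depth $i$ that is not intact has its set met by a route in some stage $j\le i$. By the first fact, one route in stage $j$ accounts for nodes of total value at most $\sum_{i\ge j}2^{-i}=2^{1-j}$. The nodes that are not intact therefore have total value at most
$$\sum_{j=0}^h2^{1-j}t_j\le6u+\Psi/2.$$
Together with (7), this gives $4u\ge\Psi/2-6u$, that is, $\Psi\le20u$. Q.E.D.

### Proof of Proposition 2.

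The number $K$ is polynomial in the input size, and only $O(\log(2N))$ output sets differ from $Y$. The running time is therefore polynomial.

By the scanning rule, each $n\in Y$ has a point $\pi_k(n)\in V_k$ with
$$c(n,\pi_k(n))\le s_k,\qquad g_k(\pi_k(n))\ge g_k(n).$$
In particular, $\nu_k(n)\ge1$ and $\pi_K(n)=n$. By (2), $g_k(n)$ is nonnegative and nonincreasing in $k$.

*Step 1: Trees.* We claim that for each $k$ and $n$ there is a separated tree of value at least $g_k(n)$, whose sets lie within $s_k/4$ of $n$ and whose radii are at most $\min\{1,s_k/4\}$. For $k\ge K-2$, use the single node $\{n\}$ with radius zero.

Trees with these containment and radius properties around distinct points of $V_k$ are more than $s_k/2$ apart, so they form a separated forest. We can *join* $2^q$ of them by placing their roots at the leaves of a complete binary tree of height $q$. Each new node receives the union of its children's sets and the radius $s_k/4$. The result is separated, and its value is $qs_k/4$ plus the average of the original values. If $q\ge1$, two retailers are more than $s_k$ apart, so the new radii are below 1.

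Now join the trees of $2^{\lfloor\log\nu_k(n)\rfloor}$ of the points counted by $\nu_k(n)$. The result has value at least the second term in (2), and it lies within $12s_k+s_k/4\le s_{k-3}/4$ of $n$. The tree for $g_{k-2}(n)$ provides the first term. Downward induction proves the claim.

*Step 2: Cardinalities.* By Proposition 1(b), no separated forest with radii at most $\min\{1,\lambda\}$ has $\Gamma$ trees each of value greater than $11\lambda$, since $11\lambda\Gamma=22u$. Step 1 then shows that fewer than $\Gamma$ points $m\in V_k$ have $g_k(m)>11\lambda$. Also,
$$|V_k|<\Gamma\,2^{44\cdot4^k+1}.\tag{8}$$
Otherwise we could join singleton trees in $\Gamma$ disjoint groups of size $2^{44\cdot4^k+1}$ and obtain such a forest.

Finally, $|V_0|\le\Gamma$. Indeed, $\Gamma+1$ points of $V_0$ would require a route longer than $(\Gamma+1)\lambda>2u$, whereas Proposition 1(a) provides one of length at most $2u$.

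Let $\Omega_k=\sum_{m\in V_k}\omega_k(m)$. Since $\sum_{i\ge1}1/(i(i+1))=1$, we have $\Omega_0\le\Gamma$ and $\Omega_k\le2\Gamma4^{-k}+\Omega_{k-1}/4$. Hence $\sum_k\Omega_k\le20\Gamma/9<4\Gamma$, and so $|A_j|\le\Gamma2^j$.

*Step 3: Distances.* Fix $n$, and let $k_0$ be the first index with $g_{k_0}(n)\le11\lambda$. Put $b_0=0$ and $b_k=b_{k-1}+4+e_k$ for $1\le k\le K$, where
$$e_k=\begin{cases}0,&k<k_0,\\44\cdot4^k,&k_0\le k\le k_0+2,\\2\lfloor\log\nu_k(n)\rfloor,&k\ge k_0+3.\end{cases}$$
We show that $\omega_k(\pi_k(n))\ge2^{-b_k}$. This is clear for $k=0$.

In the first case, the indicator in (3) contributes $4^{-k}$, and $b_k=4k$.

In the second case, (3) and (8) give weight at least $2^{-2k-44\cdot4^k-1}$, and $b_k\ge4k+44\cdot4^k$.

In the third case, consider the term of (3) with $m=\pi_k(n)$ and $m'=\pi_{k-1}(n)$. It is present because $c(m,m')\le5s_k$. Each point ranked no later than $m$ lies within $8s_k+s_{k-1}=12s_k$ of $n$ and has $g_k$-value at least $g_k(n)$. Thus $i\le\nu_k(n)$, and $4i(i+1)\le2^{4+e_k}$. The bound follows by induction.

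Consequently, $c(n,A_j)\le s_k$ for $j\ge b_k+2$, and $c(n,A_j)=0$ for $j\ge b_K+2$. Using (2), we obtain
$$\begin{aligned}\sum_jc(n,A_j)&\le2\lambda+\sum_{k=1}^Ks_{k-1}(4+e_k)\\&\le2\lambda+\frac{16}{3}\lambda+3\cdot176\lambda+32\sum_{k=k_0+3}^K\big(g_{k-3}(n)-g_k(n)\big).\end{aligned}$$
The last sum telescopes to at most $3g_{k_0}(n)\le33\lambda$. The total is below $1600\lambda=3200u/\Gamma$. Q.E.D.

### Proof of Proposition 3.

(a) Cut the route into intervals of length at most $s$. Join the first and last node in each interval to node 0, at a total cost of at most $2R\le2/3$ per interval.

(b) Divide time into blocks of $3k$ periods, extending an incomplete last block with nominal demand. The average demand in a block is admissible by convexity. Simulate the given policy on these averages, and let $\hat w^b$ denote its deficits. Its $b$-th route is known at the start of block $b$. By (a) with $s=1/3$, that route can be covered during the block with budget 1.

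At any time in block $b$, the actual deficit of $n$ is at most its demand in blocks $b',\dots,b$. Here $b'$ is the last simulated visit before step $b$, or $b'=1$ if there is none. This demand is at most $3k(\hat w_n^{b-1}+\hat w_n^b)\le6kU_n$. Q.E.D.

### Proof of Proposition 4.

By (4) and (C2), the widths are positive and satisfy
$$\sum_ja_n^j\le4u_n,\qquad a_n^H\le2u_n,\qquad a_n^{j-1}\le2a_n^j,\qquad\Gamma c(n,Q_j)\le a_n^j,\tag{9}$$
where the last two inequalities hold for $i_n\le j\le H$. Each layer has at most one outstanding request, which gives the bound on the work per period. Below, "time $t$" means the end of period $t$, after Steps 3 and 4. At every such time, pool $j$ has weight less than $\Gamma2^j$.

*Step 1: Length of jobs.* A release of weight $\theta\ge\Gamma2^j$ from pool $j$ produces a route of length at most $2^j+2\theta/\Gamma\le3\theta/\Gamma$. It therefore produces at most $\lceil\theta/\Gamma\rceil\le2\theta/\Gamma$ jobs, each of length below 4.

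A released final request has $c(n,P_t)\le\min\{1,u_n/\Gamma\}$. These minima sum to less than 2 in each group, so its job has length at most 5. The budget used is at most $33\cdot5=165$.

*Step 2: Content of the layers.* Let $W_j(t)$ be the total content of all layers with index $j$ at time $t$, for $-1\le j\le H$. We claim that, if no job with deadline at most $t$ is pending at time $t$, then
$$W_j(t)\le6\Gamma2^j.\tag{10}$$
For $j=H$, we have $W_H(t)\le\min\{\Gamma T,2\sum_nu_n\}\le4\Gamma2^H$.

Let $j<H$ and $t_0=\max\{0,t-2^{j+1}\}$. A retailer with positive content in layer $j$ has a full layer $j+1$. It therefore has an outstanding ordinary request of class $j+1$. This request was not released by time $t_0$, since its deadline would then be at most $t$. There are two possibilities.

- The request was in pool $j+1$ at time $t_0$. By (9), these retailers hold at most $2\Gamma2^{j+1}$ in layer $j$ in total.
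- The request was issued after time $t_0$. All the content of layer $j$ then arrived after time $t_0$. These retailers hold at most $\Gamma2^{j+1}$ in layer $j$ in total.

Adding the two bounds proves (10).

*Step 3: Deadlines.* Suppose that a deadline is missed. Let $b$ be the first period such that a job with deadline $b$ is still pending after that period's deliveries. Let $a$ be the last period up to $b$ in which fewer than 33 jobs with deadlines at most $b$ were selected. Period 1 has this property and period $b$ does not, so $\Delta=b-a\ge1$.

In period $a$, all pending jobs with deadlines at most $b$ were selected. Hence the $33\Delta$ jobs selected in periods $a+1,\dots,b$, together with the missed job, were all released in periods $a,\dots,b-1$ and have deadlines at most $b$. We show that there are at most $33\Delta$ such jobs.

Call a request *relevant* if it is released in periods $a,\dots,b-1$ and is either ordinary of class $j$ with $2^j\le\Delta$, or final with $u_n\le\Delta$. Let $\Theta$ be the total weight of the relevant requests, and put $a_0=\max\{0,a-\Delta\}<a$.

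By (C1), a final request is released at most $u_n-1$ periods after it is issued. Thus every relevant final request was issued after time $a_0$. Relevant ordinary requests issued by time $a_0$ were in their pools at that time, so their total weight is at most $\sum_{2^j\le\Delta}\Gamma2^j\le2\Gamma\Delta$.

The weight of any other relevant request equals the demand that filled its layer. That demand either was in the layer at time $a_0$ or arrived in periods $a_0+1,\dots,b-1$. Distinct requests correspond to disjoint portions of demand. Since (10) holds at time $a_0$,
$$\Theta\le2\Gamma\Delta+\sum_{j:\,2^j\le\Delta}W_j(a_0)+2\Gamma\Delta\le16\Gamma\Delta.$$

By Step 1, the number of ordinary jobs under consideration is at most $2/\Gamma$ times the weight of the relevant ordinary requests.

Now consider the final groups released in one period. If a group has deadline at most $b$, its smallest $u_n$ is at most $\Delta$. Every earlier group then consists of relevant requests and has weight at least $\Gamma$. So the number of such groups is at most 1 plus $1/\Gamma$ times the relevant final weight released in that period.

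The total number of jobs is therefore at most $\Delta+2\Theta/\Gamma\le33\Delta$, a contradiction.

*Step 4: Deficits.* Until its last layer fills, retailer $n$ has deficit below $4u_n$. If that layer fills in period $t$, the deficit is then at most $4u_n+1$. Unless the retailer is visited first, its final request is released by period $t+u_n-1$ and served by period $t+2u_n-1$. Demand is at most 1 per period, so the deficit never exceeds $6u_n$. Q.E.D.

### Proof of Proposition 5.

Each retailer $n$ is within $2u_n/\Gamma$ of node 0 or of an anchor $m$ with $u_m\le u_n$. The schedule in (a) therefore satisfies (C1) for $8\beta\boldsymbol u$.

Let $Q_0,Q_1,Q_2$ be trivial. For $j\ge0$, let $Q_{j+3}$ concatenate the routes of the sets $A^i_{\lfloor(j-i)/2\rfloor}$ over all $i\in\{i_1,\dots,i_N\}$ with $i\le j$. Its length is at most
$$\sum_{i\le j}2^{i+1+\lfloor(j-i)/2\rfloor}\le2^{j+1}\sum_{k\ge0}2^{-\lceil k/2\rceil}=3\cdot2^{j+1}\le2^{j+3}.$$
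Each set $A_k^{i_n}$ is used for two consecutive indices. Hence
$$\Gamma\sum_{j\ge i_n+3}c(n,Q_j)\le2\Gamma\sum_{k\ge0}c(n,A_k^{i_n})\le2\beta u_n.$$
The level $8\beta u_n$ has exponent at least $i_n+3$, so (C2) holds for every $H$. Take the least $H$ allowed by Definition 4. Q.E.D.

### Proof of Theorem 3.

Let $\kappa_0=\max_n(\mu_n+\delta_n)/U_n$. A single period of demand shows that $\kappa^*\ge\kappa_0$. Visiting the retailers in turn shows that $\kappa^*\le N\kappa_0$.

Try $\kappa=\kappa_0,2\kappa_0,4\kappa_0,\dots$. For each guess, round $\kappa U_n/\delta_n$ up to a power of two $u_n=2^{i_n}$, and perform three tests.

1. Compute the set $S$ of anchors. Reject the guess if $|S|\ge\Gamma$.

2. Call the scheduler with turnover times $\lfloor\kappa U_n/(\mu_n+\delta_n\mathbf 1\{n\in S\})\rfloor$, omitting retailers for which the denominator is zero. Reject the guess if it reports infeasibility.

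3. For each $i\in\{i_1,\dots,i_N\}$, run Algorithm 1 on $(Y^i,2^i)$. Reject the guess if a bound of Proposition 2 fails, or if the tree route of some $A_j^i$ is longer than $2^{i+j+1}$.

Every guess $\kappa>\kappa^*$ passes. The first test passes by the bound on anchors in the proof of Theorem 1. The second passes because $\kappa>\kappa(S)$. The third passes by Propositions 1(a) and 2 and the subadditivity of $L$. The first accepted guess therefore satisfies $\kappa\le2\kappa^*$.

Spread each route of the returned schedule over a block of $3\lceil\alpha\rceil$ periods, using Proposition 3(a). Every $6\lceil\alpha\rceil p$ consecutive periods contain at least $p$ whole blocks. The new schedule thus has budget 1 and meets turnover times that are $6\lceil\alpha\rceil$ times as long. In particular, it keeps the deficits caused by nominal demand at most $6\lceil\alpha\rceil\kappa\boldsymbol U$.

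Apply Proposition 5 with $\beta$ the least power of two that is at least $\max\{3200,6\lceil\alpha\rceil\}$. The resulting $H$ is polynomial in the input size. Proposition 4 keeps the deficits caused by deviations at most $48\beta\delta_nu_n\le96\beta\kappa U_n$. Running this policy together with the new schedule sustains $O(\alpha)\kappa^*\boldsymbol U$ with budget 166. Proposition 3(b) restores budget 1. Q.E.D.
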